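# On the Cost of Translating between Boosted Tree Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boosted trees carry either one weight per tree (the class BT) or one weight per leaf (the class BRT). De Colnet and Marquis gave a quadratic translation from BRT to BT, and observed that a polynomial translation in the other direction is immediate. We determine the worst-case cost of both translations up to constant factors. As in their work, features are Boolean, equivalence is exact, and the size $s$ of a classifier counts its nodes and the bits of its integer weights. Each leaf of a BRT classifier stores its own weight. The cost is $\Theta(s^{3/2})$ from BRT to BT and $\Theta(s^{3/2}\sqrt{\log s})$ from BT to BRT, so the seemingly trivial direction is the more expensive one. We also show that BRT classifiers with $N$ nodes, depth $h\le N$ and $b$-bit weights require $\Theta(N\min(b,h))$ nodes in BT in the worst case.

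## 1 Introduction

Algorithms for eXplainable AI (XAI) are usually designed for one family of predictors. They can be reused for another family if its predictors can be translated without changing any prediction. With this motivation, de Colnet and Marquis [2023] determined, for eleven classes of binary classifiers, which translations are polynomial. Since the XAI algorithm runs on the output of the translation, the degree of the polynomial matters as well.

The question considered here is how far their translations between the two kinds of boosted trees can be improved. In BT, the format produced by AdaBoost, each tree votes $+1$ or $-1$ and has a weight. In BRT, the format produced by gradient boosting, each leaf has its own weight. Their Proposition 6 turns a BRT classifier into a BT classifier in quadratic time, by making one copy of a tree for each of its leaf values. In the other direction, one copies the weight of a tree to its leaves. To our knowledge, no superlinear lower bound was known in either direction.

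Lower bounds are difficult because a translation only has to preserve the *sign* of the score. It may use unrelated trees and weights, and it may rescale the score differently on different inputs. Comparing the numbers of small classifiers in the two classes cannot give our bounds, since both have descriptions of $O(s\log s)$ bits.

Section 2 gives the definitions. In Section 3, we improve the translation from BRT to BT and prove that the new one is optimal. The main tool is a halfspace for which every sufficiently sparse sign-representing polynomial is exponentially close to a multiple of the defining linear form. Section 4 settles the opposite direction, and Section 5 discusses related work. Table 1 summarizes the results.

| Translation | Parameters of the input | Worst-case optimal output |
|---|---|---|
| BRT to BT | size $s$ | size $\Theta(s^{3/2})$ (Proposition 6) |
| BRT to BT | $N$ nodes, depth $h\le N$, $b$-bit weights | $\Theta(N\min(b,h))$ nodes (Proposition 7) |
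| BT to BRT | size $s$ | size $\Theta(s^{3/2}\sqrt{\log s})$ (Proposition 12) |

*Table 1: The cost of equivalence-preserving translations.*

The lower bounds in the first two rows count only nodes, and they hold even if the output uses arbitrary real weights. Their hard instances have randomly chosen weights. The lower bound in the third row counts bits, and relies on each leaf storing its own integer in binary.

## 2 Preliminaries

Variables range over $\{0,1\}$, logarithms are in base 2, and $[n]=\{1,\dots,n\}$. A *term* is a conjunction of literals. Every real function of Boolean variables is a unique multilinear polynomial $p=\sum_B p_Bx_B$, where $x_B=\prod_{j\in B}x_j$. We call $B$ a *monomial* of $p$ when $p_B\neq0$, and we write $\|p\|=\sum_B|p_B|$.

### 2.1 Tree-Based Models

A decision tree tests one variable at each decision node, and no variable twice on a path. A BRT classifier is a list of trees $T_i$ whose leaves have integer labels, and its *score* is $\sum_iT_i$. A BT classifier is a list of trees $T_i$ with labels in $\{-1,1\}$ together with integer weights $w_i$, and its score is $\sum_iw_iT_i$. A classifier accepts an assignment when the score is at least 0.

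The *size* of a classifier is its number of nodes plus the total binary length of its weights (for BT) or leaf labels (for BRT). An integer has $b$ bits when its absolute value is less than $2^b$. Depth is the largest number of decision nodes on a path.

The *cost of translating* a class $\mathcal C$ into a class $\mathcal C'$ is the maximum, over the classifiers of size at most $s$ in $\mathcal C$, of the least size of an equivalent classifier in $\mathcal C'$.

### 2.2 Lifted Variables

We use a variant of the selector technique of Krause and Pudlák [1997]. Let $M\ge2$ be a power of two. To *lift* a variable $x$ is to replace it by the function of $\log M$ fresh selector variables and $M$ fresh data variables that returns the selected data variable. This function has a decision tree with $O(M)$ nodes.

A *random restriction* assigns independent uniform values to all selector variables and to all data variables that are not selected. The selected data variable of $x$ is called *live*, and is denoted by $x$ again. A term $t$ *survives* if none of its literals is falsified, and $D(t)$ is its number of live variables. The same words apply to a leaf, through the term given by its path.

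**Proposition 1.** *For every term $t$, we have $\mathbb E\big[\mathbf 1_{t\text{ survives}}\,(M/2)^{D(t)}\big]\le1$. In particular, the probability that $t$ survives with $D(t)\ge e$ is at most $(2/M)^e$.*

*Proof.* Deleting the literals that are not on data variables can only increase the expectation. The expectation then factors over the lifted variables. If $t$ mentions $r$ data variables of $x$, the factor for $x$ is
$$\Big(1-\frac rM\Big)2^{-r}+\frac rM\,2^{1-r}\,\frac M2\le(1+r)2^{-r}\le1.\qquad\square$$

## 3 Translations from BRT to BT

### 3.1 A Faster Translation

A regression tree can be decomposed leaf by leaf or bit by bit. We use the first method for long labels and the second for short ones.

**Proposition 2.** *A BRT classifier of size $s$ can be translated into BT in time and size $O(s^{3/2})$. If it has $N$ nodes, depth $h\geq 1$ and $b$-bit labels, it also has an equivalent in BT with $O(N\min(b,h))$ nodes.*

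*Proof.* For a set $\Lambda$ of leaves of a tree $T$, let $T_\Lambda$ be the copy of $T$ labelled $1$ on $\Lambda$ and $-1$ elsewhere. The indicator of reaching $\Lambda$ is $(T_\Lambda+1)/2$. As in [de Colnet and Marquis, 2023], an integer combination of such indicators becomes a BT classifier when we double it and collect the constants in a one-leaf tree.

The *leafwise* decomposition uses one set per leaf, weighted by its label. Each $T_\Lambda$ can then be pruned to at most $2h+1$ nodes. The *bitwise* decomposition uses, for each sign and each $i<b$, the set of leaves whose label has that sign and whose absolute value has bit $i$ equal to 1. This set gets weight $\pm2^i$, and at most $2b$ copies of each tree are made. This proves the second claim.

For the first claim, let $\beta=\lceil\sqrt s\rceil$. At most $\sqrt s$ labels need more than $\beta$ bits, and treating them leafwise costs $O(s^{3/2})$. Replace them by 0 and treat the rest bitwise. If the longest remaining label of $T$ has $b_T\le\beta$ bits, the copies of $T$ and their weights have size $O(\beta(|T|+b_T))$, where $|T|$ is the number of nodes. These sizes sum to $O(\beta s)$. The constant has $O(s)$ bits, and everything can be written out in time $O(s^{3/2})$. $\square$

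### 3.2 A Rigid Halfspace

In the rest of Section 3, $n$ is a sufficiently large multiple of 16, and
$$V=2^{n/16},\qquad k=\lfloor n/1600\rfloor,\qquad \Gamma=\{1+i/V\mid 0\le i<V\}.$$
For $\alpha\in\mathbb R^k$, an *$\alpha$-sum* is a number $\langle\mu,\alpha\rangle$ with $\mu\in\{-4,\dots,4\}^k$. An *$\alpha$-quotient* is a quotient of two $\alpha$-sums with nonzero denominator. Later, $\alpha$ will list the weights of $k$ trees.

**Proposition 3.** *There are $\nu_1,\dots,\nu_n\in\Gamma$ with the following properties.*

*(a) Let $F\subseteq[n]$ have size at least $0.9n$, let $\tau$ be a multiple of $1/V$, and let $z\in\{0,1\}^F$ be uniform. The probability that $\tau-\sum_{j\in F}\nu_jz_j$ is an integer is within $V^{-2}$ of $1/V$.*

*(b) For every $\alpha\in\mathbb R^k$, fewer than $n/2$ indices $j$ are such that $\nu_j$ is within $V^{-1/3}$ of an $\alpha$-quotient.*

*Proof.* Choose the $\nu_j$ independently and uniformly in $\Gamma$. By Fourier inversion modulo $V$, the deviation in (a) is at most
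$$\frac1V\sum_{\xi=1}^{V-1}\prod_{j\in F}|\cos(\pi\xi\nu_j)|.$$
We have $\mathbb E\cos^2(\pi\xi\nu_j)=1/2$. By Markov's inequality, a given product exceeds $V^{-2}$ with probability at most $V^42^{-0.9n}$. There are at most $2^{n/2}$ sets $F$, so (a) fails with probability at most $V^52^{-0.4n}=o(1)$.

For (b), let $\Gamma_\alpha$ be the set of elements of $\Gamma$ within $V^{-1/3}$ of an $\alpha$-quotient. There are at most $81^k\le V^{0.07}$ quotients, so $|\Gamma_\alpha|\le 3V^{0.07+2/3}\le V^{3/4}$. The set $\Gamma_\alpha$ is determined by the signs of the linear forms
$$\langle\mu',\alpha\rangle\quad\text{and}\quad\langle\mu,\alpha\rangle-(\gamma\pm V^{-1/3})\langle\mu',\alpha\rangle,$$
for $\gamma\in\Gamma$ and $\mu,\mu'\in\{-4,\dots,4\}^k$. There are $K\le3V^{1.07}$ such forms. By the standard bound on the faces of a hyperplane arrangement, they have at most $\sum_{i\le k}\binom Ki2^i\le(2K+1)^k\le V^{2k}$ sign vectors. So (b) fails with probability at most $V^{2k}\,2^n\,(V^{-1/4})^{n/2}=o(1)$. $\square$

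Fix such numbers. Put $\nu_j=1$ for $n<j\le5n$, and call these indices *unit* indices. For $J\subseteq[5n]$, let $L_J=\sum_{j\in J}\nu_jx_j$. The *load* of $j$ in a polynomial is the sum of $2^{|B|}$ over its monomials $B$ that contain $j$.

**Proposition 4.** *Let $J\subseteq[5n]$ omit at most $n/20$ indices, and let $\theta\in[3n,3n+2]$ be a multiple of $1/V$. Let $p$ be a multilinear polynomial in $(x_j)_{j\in J}$ in which every load is at most $n/2$, and suppose that $p\ge0$ exactly when $L_J\ge\theta$. Let $c\in J$ be a unit index and $\lambda=p_{\{c\}}$. Then $\lambda\ne0$ and*
$$\|p-\lambda(L_J-\theta)\|\le V^{-0.9}|\lambda|.$$

*Proof.* The load condition implies that $p$ has degree at most $d=\lfloor\log n\rfloor$ and has $O(n^2)$ monomials. All implicit constants below are absolute.

**Step 1: $p$ is small on average on the hyperplane.** This step adapts the univariate reduction of Sherstov [2013]. Take $G\subseteq J$ with $|G|\le2d$, an assignment $g\in\{0,1\}^G$, and $\tau\in\{\theta,\theta-1/V\}$. Let $F=(J\setminus G)\cap[n]$, and let $U$ be the set of unit indices in $J\setminus G$.

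Extend $g$ at random as follows. Choose $z\in\{0,1\}^F$ uniformly, conditioned on $Y=\tau-L_G(g)-L_F(z)$ being an integer. Then set a uniformly chosen set of $Y$ variables of $U$ to 1, and the others to 0. This is possible because $0\le Y\le3n+2\le|U|$. The resulting assignment satisfies $L_J=\tau$.

For a monomial $B$ of $p$ with $e=|B\cap U|$, we have
$$\mathbb E[x_B]=g_{B\cap G}\;\mathbb E\Big[z_{B\cap F}\tbinom Ye\Big]\Big/\tbinom{|U|}e .$$
The expression in brackets is a polynomial in $z$ of degree at most $d$ and norm $n^{O(d)}$. Since $|F|-d\ge0.9n$, Proposition 3(a) applies to $F$ and to $F$ minus any $d$ indices. Hence the conditioning changes the expectation of a product of at most $d$ variables $z_j$ by at most $3/V$.

Using the unconditioned uniform distribution of $z$, define
$$\pi_B(y)=\mathbb E\Big[z_{B\cap F}\tbinom{y-L_F(z)}e\Big]\Big/\tbinom{|U|}e,\qquad P(g,\tau)=\sum_Bp_B\,g_{B\cap G}\,\pi_B(\tau-L_G(g)).$$
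Then $|\mathbb E[p]-P(g,\tau)|\le n^{O(d)}\|p\|/V$. Each $\pi_B$ is a polynomial of degree at most $e$ with coefficients bounded by $n^{O(d)}$. Thus $P(g,\theta)$ and $P(g,\theta-1/V)$ also differ by at most $n^{O(d)}\|p\|/V$. But $\mathbb E[p]$ is nonnegative for $\tau=\theta$ and negative for $\tau=\theta-1/V$. Therefore
$$|P(g,\theta)|\le n^{O(d)}\|p\|/V\quad\text{for all }g\in\{0,1\}^G.\tag{1}$$

**Step 2: differentiating along the hyperplane.** Let $A\subseteq J$ have size $r$, with $1\le r\le d$. Let $\sigma$ be an injection from $A$ to the unit indices of $J\setminus A$, and put $G=A\cup\sigma(A)$. For $I\subseteq A$, put $A_I=(A\setminus I)\cup\sigma(I)$. For a function $\phi$ on $\{0,1\}^G$ with multilinear coefficients $\phi_B$, define
$$\Psi(\phi)=\sum_{I\subseteq A}\phi_{A_I}\prod_{i\in I}(-\nu_i).$$
We have $|\Psi(\phi)|\le6^r\max|\phi|$.

If $\phi$ has degree less than $r$, then $\Psi(\phi)=0$ and $\Psi(L_G\phi)=0$. The first equality is immediate. For the second, the coefficient of $A_I$ in $L_G\phi$ is $\sum_{j\in A_I}\nu_j\phi_{A_I\setminus\{j\}}$. For $i\in A\setminus I$, the contribution of $(I,\ j=i)$ cancels that of $(I\cup\{i\},\ j=\sigma(i))$, because $\nu_{\sigma(i)}=1$.

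Apply $\Psi$ to $P(\cdot,\theta)$, and consider a monomial $B$ with $|B|\le r$. If $|B\cap G|<r$, its summand is a multiple of $g_{B\cap G}$ plus $L_G\phi$ for some $\phi$ of degree less than $r$, so it contributes 0. Otherwise $B\subseteq G$ and $\pi_B=1$. Each monomial with $|B|>r$ contributes at most $n^{O(d)}|p_B|$ in absolute value. So (1) gives
$$\Big|\sum_{I\subseteq A}p_{A_I}\prod_{i\in I}(-\nu_i)\Big|\le n^{O(d)}\Big(\frac{\|p\|}V+\sum_{|B|>r}|p_B|\Big).\tag{2}$$

**Step 3: isolating one coefficient.** Let $r\ge2$. We show that $\sigma$ can be chosen so that no $A_I$ with $I\ne\emptyset$ is a monomial of $p$. Choose $\sigma$ uniformly, noting that at least $3n$ images are available. A monomial $B\ne A$ of size $r$ can equal some $A_I$ only if $B\setminus A\subseteq\sigma(A)$. This has probability at most $(r/3n)^{|B\setminus A|}$.

Each index lies in at most $n/2^{r+1}$ monomials of size $r$, so there are at most $5n^2/(r2^{r+1})$ such monomials. If $|B\setminus A|=1$, then $B$ contains one of the first two elements of $A$. The failure probability is thus at most
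$$2\cdot\frac n{2^{r+1}}\cdot\frac r{3n}+\frac{5n^2}{r2^{r+1}}\cdot\frac{r^2}{9n^2}=\frac{11}{18}\cdot\frac r{2^r}<1.$$
For a successful $\sigma$, the left side of (2) is $|p_A|$.

**Step 4: conclusion.** Sum these bounds over the monomials of size $r$, for $r=d,d-1,\dots,2$ in turn. This gives $\sum_{|B|\ge2}|p_B|\le n^{O(d^2)}\|p\|/V$. For $j\neq c$, inequality (2) with $A=\{j\}$ and $\sigma(j)=c$ gives a bound of the same form on $|p_{\{j\}}-\nu_j\lambda|$.

By Step 1, $L_J$ takes both values $\theta$ and $\theta-1/V$. The signs of $p$ at two such assignments give a bound of the same form on $|p_\emptyset+\lambda\theta|$. Since $n^{O(d^2)}=V^{o(1)}$, we obtain
$$\|p-\lambda(L_J-\theta)\|\le V^{-1+o(1)}\|p\|.$$
As $\|L_J-\theta\|\le10n$, it follows that $\|p\|\le20n|\lambda|$. Finally, $p\neq0$ because $p(0)<0$. Both claims follow. $\square$

### 3.3 Matching Lower Bounds

The hard classifier compares $L_{[5n]}$ with a threshold that is selected by a single regression tree and switched on by a long conjunction. Rigidity forces a small BT classifier to read that conjunction in many different trees.

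Let $q\ge1$. Lift $x_1,\dots,x_{5n}$ with $M=16$, and replace each data variable by a conjunction of $q$ fresh variables. Let $u$ be a conjunction of $nq$ further variables. Let $a\in[n]$ be the leaf reached in a fixed tree with $n$ leaves whose nodes test distinct fresh variables. The classifier $C_{n,q}$ has score
$$V\cdot\big(L_{[5n]}-3n-u\,\nu_a\big).$$
It has one tree for each $V\nu_jx_j$, one constant tree, and one tree that checks $u$ and then determines $a$. Altogether, it has $O(nq)$ nodes and $O(n)$ nonzero labels, each with $O(n)$ bits. Its size in BRT is $O(nq+n^2)$.

**Proposition 5.** *Every BT classifier equivalent to $C_{n,q}$, even with real weights, has more than $n^2q/3200$ decision nodes.*

*Proof.* Let $\varepsilon=1/3200$, and suppose that there are at most $\varepsilon n^2q$ decision nodes. In each conjunction, keep a variable that labels the fewest nodes and set the others to 1. Now the data variables and $u$ are single variables. At most $\varepsilon n^2$ nodes test a data variable, and at most $\varepsilon n$ nodes test $u$.

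With each node that tests a data variable, associate the term given by the path to its 1-child. By Proposition 1, there is a restriction under which the surviving terms, counted with multiplicity, satisfy $\sum_t8^{D(t)}\le\varepsilon n^2$. Apply it, and delete the unreachable nodes.

Let $\ell(j)$ be the sum of $3^{D(t)}$ over the surviving terms that mention the live variable $x_j$. Since $D3^D\le8^D$, we have $\sum_j\ell(j)\le\varepsilon n^2$. Hence $J=\{j\mid\ell(j)\le n/2\}$ omits at most $2\varepsilon n$ indices, and some unit index $c\in J$ has $\ell(c)\le\varepsilon n/4$. Set $x_j=0$ for $j\notin J$. At most $\varepsilon n+\ell(c)\le k$ trees now test $u$ or $x_c$. Let $\alpha\in\mathbb R^k$ list their weights, padded with zeros.

For each $a\in[n]$, fix an assignment that reaches leaf $a$. For $u\in\{0,1\}$, let $p_{u,a}$ be the resulting score, as a polynomial in $(x_j)_{j\in J}$. It is nonnegative exactly when $L_J\ge3n+u\nu_a$. Each of its nonempty monomials lies within the live variables of a surviving term. For a set of $D$ variables, the sum of $2^{|B|}$ over all subsets $B$ is $3^D$. So the load of $j$ is at most $\ell(j)$, and Proposition 4 gives
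$$\|p_{u,a}-\lambda_{u,a}(L_J-3n-u\nu_a)\|\le V^{-0.9}|\lambda_{u,a}|,\tag{3}$$
where $\lambda_{u,a}\neq0$ is the coefficient of $x_c$.

A linear coefficient is a difference of two values. Only the trees that test $x_c$ contribute to $\lambda_{u,a}$, so it is an $\alpha$-sum. Only the trees that test $u$ contribute to $p_{0,a}-p_{1,a}$, so its constant and linear coefficients are $\alpha$-sums too. Put
$$\delta_a=\lambda_{0,a}-\lambda_{1,a},\qquad \lambda_a^*=\max(|\lambda_{0,a}|,|\lambda_{1,a}|).$$

*Case 1: $|\delta_a|>V^{-1/2}\lambda^*_a$ for some $a$.* By (3), the coefficient of $x_j$ in $p_{0,a}-p_{1,a}$ is within $2V^{-0.9}\lambda^*_a$ of $\delta_a\nu_j$. Divide it by $\delta_a$, which is the coefficient of $x_c$ in the same polynomial. For every $j\in J\cap[n]$, we get an $\alpha$-quotient within $2V^{-0.4}$ of $\nu_j$.

*Case 2: $|\delta_a|\le V^{-1/2}\lambda^*_a$ for all $a$.* Then $\lambda^*_a\le2|\lambda_{1,a}|$. By (3), the constant coefficient of $p_{0,a}-p_{1,a}$ is within $2V^{-0.9}\lambda^*_a$ of $\lambda_{1,a}\nu_a-3n\delta_a$. Divide it by $\lambda_{1,a}$. For every $a\in[n]$, we get an $\alpha$-quotient within $O(nV^{-1/2})$ of $\nu_a$.

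Both cases contradict Proposition 3(b). $\square$

The classifier $C_{n,n}$ has size $O(n^2)$ and requires $\Omega(n^3)$ nodes in BT. Together with Proposition 2, this gives the first row of Table 1.

**Proposition 6.** *The cost of translating BRT into BT is $\Theta(s^{3/2})$.*

The choice $q=1$ gives the second row.

**Proposition 7.** *Let $N\ge3$, $b\ge1$ and $1\le h\le N$. Over the BRT classifiers with at most $N$ nodes, depth at most $h$ and $b$-bit labels, the worst-case number of nodes required in BT is $\Theta(N\min(b,h))$.*

*Proof.* The upper bound is in Proposition 2. Let $r=\min(b,h)$. If $r$ is below a suitable constant, take $\lfloor N/3\rfloor$ depth-one trees on distinct variables, with labels $0$ and $-1$. The function depends on all these variables, so $\Omega(N)$ nodes are needed.

Otherwise, take $n=\Theta(r)$ and $\Theta(N/n)$ copies of $C_{n,1}$ on disjoint variables. Give each copy a fresh switch variable, tested at the root of each of its trees, so that the trees return 0 when the switch is off. With small enough implicit constants, the bounds $N$, $b$ and $h$ are respected.

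Switching on one copy and fixing all variables of the others to 0 yields $C_{n,1}$. By Proposition 5, an equivalent BT classifier has $\Omega(n^2)$ nodes testing the variables of each copy. The total is $\Omega(Nr)$. $\square$

In particular, $b=h=N$ gives $\Theta(N^2)$. So the quadratic bound of de Colnet and Marquis is optimal when only nodes are counted, although it is not optimal for their size measure.

## 4 Translations from BT to BRT

### 4.1 Shortening the Weights

Copying weights to leaves adds no node, but it can take a quadratic number of bits. We first shorten the weights, using the determinant argument of Muroga *et al.* [1961].

**Proposition 8.** *Every BT classifier of size $s$ has an equivalent in BRT of size $O(s^{3/2}\sqrt{\log s})$.*

*Proof.* Let $\beta=\lceil\sqrt{s\log s}\,\rceil$. Let $w_1,\dots,w_m$ be the weights that need more than $\beta$ bits, so that $m\le s/\beta$. The other trees contribute an integer of absolute value at most $W=s2^\beta$.

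Consider the following system in unknowns $v_0,\dots,v_m$. For each $\sigma\in\{-1,1\}^m$ and each integer $y\in[-W,W]$, require $v_0y+\sum_iv_i\sigma_i\ge0$ if $y+\sum_iw_i\sigma_i\ge0$, and $v_0y+\sum_iv_i\sigma_i\le-1$ otherwise.

The system has the solution $(1,w_1,\dots,w_m)$. Hence it has a basic solution, obtained by setting some unknowns to 0 and solving a nonsingular square subsystem as equalities. Multiplying this solution by the absolute value of the determinant preserves feasibility. Outside the column of $v_0$, all entries and right-hand sides lie in $\{0,\pm1\}$. By Cramer's rule, we get integers with $|v_i|\le(m+1)!\,W=2^{O(\beta)}$.

Replace each $w_i$ by $v_i$, and multiply the other weights by $v_0$. The function is unchanged, and all weights have $O(\beta)$ bits. Copying them to the leaves gives size $O(s\beta)$. $\square$

### 4.2 A Matching Lower Bound

We need two ingredients. The first is a theorem of Håstad, whose exponent is about $(m\log m)/2-m$. A weaker form suffices here.

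**Proposition 9.** [Håstad, 1994] *There is $\kappa>0$ such that, for every sufficiently large power of two $m$, some threshold function $H$ of $m$ variables has the following property. Every representation of $H$ by a linear inequality with integer weights uses a weight of absolute value at least $2^{\kappa m\log m}$.*

This bound concerns linear representations only, whereas trees can multiply variables. We get around this with the doubling argument of Beigel [1994], in the following special case.

**Proposition 10.** *Let $f$ be a polynomial of degree at most 3 on $\{0,1\}^{31}$, with $f(0)>0$ and $f(z)\le0$ for all $z\ne0$. Then $f(z)<-2f(0)$ for some $z$.*

*Proof.* The average of $f$ over the assignments with $i$ ones is a polynomial $P(i)$ of degree at most 3. Every such polynomial satisfies
$$2000P(0)=2387P(1)-651P(11)+341P(21)-77P(31).$$
If $f\ge-2f(0)$ everywhere, the right side is at most $1456P(0)$, a contradiction. $\square$

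**Proposition 11.** *For every sufficiently large power of two $m$, some BT classifier of size $O(m^2\log m)$ requires size $\Omega(m^3\log^2m)$ in BRT.*

*Proof.* Represent $H$ by $\omega_0+\sum_{i=1}^m\omega_ix_i>0$, where the left side is never 0 and the $\omega_i$ are integers with $O(m\log m)$ bits [Muroga *et al.*, 1961]. Put $U=32^{m+1}$ and $W=U(1+\sum_{i=0}^m|\omega_i|)$, and let
$$L=\sum_{\ell=1}^m(-32)^\ell\sum_{j=1}^{31}z_{\ell,j}\;+\;U\sum_{i=0}^m\omega_ix_i\;+\;W\sum_{i=1}^{2m}(-1)^ig_i.$$
The first sum has absolute value less than $U$. When $z\neq0$, its sign is $(-1)^\ell$, where $\ell$ is the highest level at which some $z_{\ell,j}$ is 1. The first two sums together have absolute value less than $W$.

Lift all the variables, with $m\log m\le M<2m\log m$. Then $2L$ is the score of a BT classifier with $O(m)$ trees. Each tree has $O(M)$ nodes and a weight with $O(m\log m)$ bits, so the size is $O(m^2\log m)$.

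Let $Q=2^{\kappa m\log m}$ and $\varepsilon=\min(1/32,\kappa/16)$. Suppose that an equivalent BRT classifier has size $S\le\varepsilon m^3\log^2m$. Call a leaf *large* if its label has absolute value at least $2^{m/2}$, and *huge* if that value is at least $\sqrt Q$. Huge leaves are large. There are at most $2S/m$ large leaves and at most $2S/(\kappa m\log m)$ huge leaves.

By Proposition 1, under a random restriction, the expected number of surviving leaves is:

- at most $S(2/M)^4=o(1)$ for leaves with $D\ge4$;
- at most $8\varepsilon\le1/4$ for large leaves with $D\ge2$;
- at most $4\varepsilon m/\kappa\le m/4$ for huge leaves with $D\ge1$.

By Markov's inequality, we can fix a restriction with no leaf of the first two kinds and fewer than $m$ of the third.

Let $p(z,x,g)$ be the restricted score plus $1/2$. It has degree at most 3, it satisfies $|p|\ge1/2$, and it is positive exactly when $L\ge0$. The large leaves contribute an affine function with integer coefficients. Write it as $A_0+A_z(z)+A_x(x)+A_g(g)$, with the last three parts linear. It differs from $p$ by at most $E=S2^{m/2}+1$ everywhere.

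**Step 1: the affine part outgrows the error.** Set $x=0$ and $g=0$. We construct assignments $z^0,\dots,z^m$ such that $z^\ell$ is zero above level $\ell$ and
$$(-1)^\ell p(z^\ell,0,0)\ge2^{\ell-1}.$$
Start with $z^0=0$. Given $z^{\ell-1}$, view $(-1)^{\ell-1}p$ as a function of the 31 variables of level $\ell$. It is positive at 0 and negative elsewhere, so Proposition 10 provides $z^\ell$. As $m$ is even and large, we get
$$A_z(z^m)-A_z(z^{m-1})\ge2^{m-1}-2E\ge2E.$$

**Step 2: the affine part represents $H$.** Take $x,x'$ with $x_0=x'_0=1$ such that $H$ accepts $(x_1,\dots,x_m)$ and rejects $(x'_1,\dots,x'_m)$. By the signs of $L$ and by Step 1,
$$0<p(z^{m-1},x,0)-p(z^m,x',0)\le A_x(x)-A_x(x').$$
So the coefficients of $x_1,\dots,x_m$ in $A_x$ represent $H$ with a suitable threshold. By Proposition 9, one of them has absolute value at least $Q$. Flipping the corresponding variable changes $p$ by at least $Q-2E$. Hence some assignment with $g=0$ has $|p|\ge Q/4$.

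**Step 3: many huge leaves survive.** At this assignment, there are $m$ variables $g_i$ each of which reverses the sign of $p$ when it alone is set to 1. Each such flip changes the output of some tree by at least $Q/(4S)$. One of the two leaves reached in that tree has a label of absolute value at least $Q/(8S)\ge\sqrt Q$. This leaf is huge, it survives, and its path tests $g_i$.

A surviving large leaf has at most one live variable, so these $m$ leaves are distinct. This contradicts the choice of the restriction. $\square$

With $s=\Theta(m^2\log m)$, we have $m^3\log^2m=\Theta(s^{3/2}\sqrt{\log s})$. Propositions 8 and 11 thus give the last row of Table 1.

**Proposition 12.** *The cost of translating BT into BRT is $\Theta(s^{3/2}\sqrt{\log s})$.*

## 5 Other Related Work

Earlier size bounds for tree ensembles mostly restrict the number of trees in the output. Vidal *et al.* [2020] and Komusiewicz *et al.* [2023] study the conversion of an ensemble into a single tree. Kumano and Akutsu [2022] and Akutsu *et al.* [2023] study the price of using fewer trees in a random forest. Our bounds place no restriction on the number or depth of the output trees. Emine *et al.* [2024] and McTavish *et al.* [2026] give methods for compressing ensembles while preserving their decisions. The exponential separation of BT from random forests in [de Colnet and Marquis, 2023] exploits the small weights of random forests, a restriction that neither class has here.

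Sherstov [2013] showed that random weights modulo a power of two, together with a carry, reduce the approximation of a halfspace to a univariate problem. He later made the construction explicit [Sherstov, 2021]. Proposition 3(a) and Step 1 of Proposition 4 are variants of his ideas. His results bound degree and approximation error, whereas Proposition 4 determines all the coefficients of a sparse representation, up to scale and a small error. The functional $\Psi$ is a weighted form of the products of differences used in harmonic analysis on slices of the cube [Filmus, 2016]. Proposition 3(b) is related to the problem of writing given numbers as subset sums of a small set [Moulton, 2001].

## 6 Conclusion & Perspectives

We have determined the worst-case size of both translations between BT and BRT. Moving an XAI query from one format to the other can require an intermediate classifier of size $\Omega(s^{3/2})$, whatever translation is used. From BRT to BT, the better of the leafwise and bitwise decompositions gives an optimal number of nodes in the worst case, up to a constant factor. These statements are asymptotic, and we have not optimized the constants.

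Three questions remain. The first is to find explicit weights satisfying Proposition 3. The second is whether the size in Proposition 8 can be reached in polynomial time, since our proof only shows that the classifier exists. The third is how the costs change when the output may disagree with the input on a small fraction of the assignments.
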